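# On Approximating Ambiguous Bounded-Memory Language Models with RNNs: A Treewidth Dichotomy under Exponential LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete, Chan and Cotterell (2024) showed that recurrent neural networks (RNNs) compress certain deterministic language models (LMs) with bounded memory equally well whether or not that memory is hierarchical. We show that the picture changes when the memory is latent, as it is in an ambiguous grammar. We consider probabilistic automata that hold at most $m$ symbols in any type of storage definable in monadic second-order logic, such as stacks, queues and their combinations. If the graphs linking writes to reads have bounded treewidth, every such automaton is approximated within $\varepsilon$ bits per token by a real-time Heaviside Elman RNN. Its size is polynomial in $m$, $1/\varepsilon$ and the size of the automaton, and does not depend on the string length. If the treewidth is unbounded, no polynomial bound holds, assuming that learning parity with noise (LPN) from linearly many samples is exponentially hard. Under this assumption, polynomial-size RNNs therefore handle exactly the tree-like types of storage.

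## 1 Introduction

One way to study the inductive bias of a neural LM is to count the neurons it needs to represent a given distribution. RNNs can simulate every finite automaton (Minsky, 1954), but in general the number of neurons must grow as a power of the number of states (Indyk, 1995). An automaton that stores $m$ symbols has exponentially many states. It is therefore natural to ask which kinds of memory an RNN can compress.

Hewitt et al. (2020) gave a first answer: Dyck languages of depth $m$ need a number of neurons linear in $m$. This suggested that RNNs are well suited to hierarchy. Svete et al. (2024a) then extended the construction to a family of deterministic bounded-memory LMs that includes the shift register of an $n$-gram model. They argued that compression has little to do with hierarchy, and left open an exact characterization of what RNNs represent efficiently.

In both constructions, the string determines the content of the memory. Human language is ambiguous, however: a prefix has many parses, and a predictor has to weigh exponentially many possible stacks. The general construction for nondeterministic automata (Svete et al., 2024b) uses at least one neuron per configuration, which is exponential in $m$. This raises the question: *Which kinds of memory can an RNN compress when the memory is latent?*

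We answer it for all storage types definable in monadic second-order logic. We take "compress" to mean approximation within $\varepsilon$ bits per token by a network of polynomial size. The criterion is the **treewidth** of the graph that links each step to the next and each write to the read that retrieves it.

- **Bounded treewidth suffices** (Theorem 4.2). This holds unconditionally, for every string, and with both the operations and the stored symbols hidden. It covers ambiguous probabilistic context-free grammars in Greibach form at bounded stack depth, as well as several models beyond context-free.
- **Bounded treewidth is necessary** if LPN is exponentially hard (Theorem 4.3). Under this assumption, a latent queue of length $m$ can require $2^{\Omega(m)}$ neurons at inverse-polynomial accuracy. A latent stack with the same parameters needs only $m^{O(1)}$.

Hierarchy, in the broad sense of tree-like dependencies, thus reappears as the dividing line once ambiguity is allowed.

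## 2 Preliminaries

An **LM** is a distribution over $\Sigma^*$ for a finite alphabet $\Sigma$. We write $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ and $[\ell]=\{1,\dots,\ell\}$. Logarithms are to base 2.

**Definition 2.1.** An LM $q$ is an **$\varepsilon$-approximation** of an LM $p$ if
$$\mathrm{KL}(p\,\|\,q)\le\varepsilon\,\mathbb E_{\boldsymbol y\sim p}\big[|\boldsymbol y|+1\big].$$

In words, the excess cross-entropy of $q$ is at most $\varepsilon$ bits per token.

### 2.1 Recurrent Neural Language Models

We use the same architecture as Svete et al. (2024a).

**Definition 2.2.** An **RNN LM** of **size** $D$ has an initial state $\mathbf h_0\in\{0,1\}^D$ and computes
$$\mathbf h_t=\mathbb 1\{\mathbf U\mathbf h_{t-1}+\mathbf V[\![y_t]\!]+\mathbf b>0\},\qquad q(\bar y\mid y_1\cdots y_t)=\mathrm{softmax}(\mathbf E\mathbf h_t+\mathbf u)_{\bar y}.$$
Here $[\![y]\!]$ is the one-hot encoding of $y$, the threshold is applied entrywise, and $\bar y\in\overline\Sigma$.

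The network applies a single layer of threshold gates per token. It is equivalent to a deterministic probabilistic finite automaton (Svete and Cotterell, 2023). Nondeterministic probabilistic automata cannot always be determinized, so approximation is unavoidable in our setting.

### 2.2 Learning Parity with Noise

Let $A\in\mathbb F_2^{2d\times d}$ and $x\in\mathbb F_2^d$ be uniform. Let $\nu\in\mathbb F_2^{2d}$ have independent entries, each equal to 1 with probability $1/16$. A Boolean circuit **breaks $\mathrm{LPN}_d$** if its acceptance probabilities on $(A,Ax+\nu)$ and on a uniformly random input differ by at least $1/2$.

**Assumption 2.3 (Exponential LPN).** There is an $\alpha>0$ such that, for all large $d$, every circuit that breaks $\mathrm{LPN}_d$ has at least $2^{\alpha d}$ gates.

This is the LPN problem (Blum et al., 1993) with linearly many samples, which corresponds to decoding a random linear code of constant rate. The best known attacks in this regime take exponential time. Only our lower bounds use the assumption.

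## 3 Automata with Bounded Storage

Following Madhusudan and Parlato (2011), we describe a kind of memory by the pattern of its writes and reads. Fix a finite set $\Omega$ of **operations**. Each is a write, a read, or neutral, and one neutral operation is called $\mathtt{NOP}$.

A **history** is a word $\omega_1\cdots\omega_\ell\in\Omega^*$ together with a set of **arcs**, each leading from a write to a later read. Every read lies on exactly one arc, and every write on at most one. A write on no arc is **pending**. The **graph** of a history has vertex set $[\ell]$, and its edges are the arcs and the pairs $\{t,t+1\}$.

**Definition 3.1.** A **storage type** $\mathcal S$ is a nonempty set of histories, called **legal**, with three properties.

1. Prefixes of legal histories are legal. Inserting or deleting $\mathtt{NOP}$ steps does not affect legality.
2. A legal history is determined by its word of operations.
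3. Legality is defined by a sentence $\varphi$ of monadic second-order (MSO) logic over the order of positions, the operation labels and the arc relation.

The **treewidth** of $\mathcal S$ is the supremum of the treewidths of the graphs of its legal histories.

In a **stack**, each read retrieves the latest pending write. In a **queue**, it retrieves the earliest. Deques, finite collections of such containers, and their restrictions by regular constraints on the non-$\mathtt{NOP}$ operations (closed under prefixes) are also storage types.

**Definition 3.2.** An **automaton** over $\mathcal S$ consists of an alphabet $\Sigma$, a finite set of states $Q$ with an initial state, a storage alphabet $\Gamma$, and conditional distributions $\pi$ and $\kappa$. A step from state $s$ proceeds as follows.

1. Draw an operation $\omega\sim\pi(\cdot\mid s)$. The run fails if the extended word of operations has no legal history.
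2. If $\omega$ is a read, let $\gamma$ be the symbol stored at the other end of its arc. Otherwise let $\gamma=\bot$.
3. Draw $(\bar y,\gamma',s')\sim\kappa(\cdot\mid s,\omega,\gamma)$ from $\overline\Sigma\times\Gamma\times Q$. Emit $\bar y$, store $\gamma'$ if $\omega$ is a write, and move to $s'$. Halt if $\bar y=\mathrm{EOS}$.

For $m\ge1$, let $p_m(\boldsymbol y)$ be the probability of halting with output $\boldsymbol y$ without ever having more than $m$ pending writes. The automaton is **$m$-bounded** if $p_m$ sums to one, and $p_m$ is then its LM.

Only the emitted symbols are observed, so a string may have exponentially many runs.

### 3.1 Polynomially Representable Storage Types

For an automaton, a bound $m$ and an accuracy $\varepsilon\in(0,1/2]$, put
$$N=|\Sigma|\,|Q|\,|\Gamma|\,m/\varepsilon .$$

**Definition 3.3.** A storage type is **polynomially representable** if there is a constant $C$ such that, for all $m$ and $\varepsilon$, the LM of every $m$-bounded automaton over it has an $\varepsilon$-approximation by an RNN LM of size at most $N^C$.

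An $m$-bounded stack or queue can have more than $|\Gamma|^m$ configurations, so the definition asks for an exponential saving.

## 4 A Dichotomy for Latent Storage

We can now state our main result.

**Theorem 4.1.** *Under Assumption 2.3, a storage type is polynomially representable if and only if its treewidth is bounded.*

The two directions are the following theorems.

**Theorem 4.2.** *For every storage type of bounded treewidth there is a constant $C$ with the following property. For every automaton over it, every $m\ge1$ and every $\varepsilon\in(0,1/2]$, there is an RNN LM $q$ of size at most $N^C$ such that*
$$q(\boldsymbol y)\ge2^{-\varepsilon(|\boldsymbol y|+1)}\,p_m(\boldsymbol y)\qquad\text{for all }\boldsymbol y\in\Sigma^*.\tag{1}$$

For an $m$-bounded automaton, taking logarithms and expectations in (1) shows that $q$ is an $\varepsilon$-approximation.

*Proof intuition.* Every history with at most $m$ pending writes behaves like one of length $O(m)$. The network can therefore periodically forget the past and restart from a random short history, at a small cost per token. Between restarts, it must sum over all hidden histories. We give each history a canonical decomposition, so that a small grammar counts it exactly once. The chart of this grammar obeys a cubic recurrence, which a pipeline evaluates with one layer per token. See Appendix C.1.

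**Theorem 4.3.** *Suppose that Assumption 2.3 holds and that $\mathcal S$ has unbounded treewidth. For every $C$, there are $m$, $\varepsilon$ and an $m$-bounded automaton over $\mathcal S$ with $\Sigma=\{0,1\}$ whose LM has no $\varepsilon$-approximation by an RNN LM of size at most $N^C$.*

*Proof intuition.* A history of large treewidth contains a large grid minor. We spread a secret along the rows and emit noisy parities along the columns. The difficulty is that paths in a minor may run backward in time, whereas an automaton can only send information forward. We let each vertex draw its own random value and publish the differences between neighbors. Linearity then allows an observer to correct for those differences. The output is a re-encoded LPN instance, and a good predictor would distinguish it from random bits. See Appendix C.2.

### 4.1 Familiar Storage Types

**Proposition 4.4.** *Let $G$ be a probabilistic context-free grammar, possibly ambiguous, with rules of the forms $X\to y$, $X\to yY$ and $X\to yYZ$. There is an RNN LM of size polynomial in $|G|$, $m$ and $1/\varepsilon$ that satisfies (1), where $p_m(\boldsymbol y)$ is the total probability of the leftmost derivations of $\boldsymbol y$ that never contain more than $m+1$ nonterminals.*

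*Proof.* The arcs of a stack do not cross, so its graphs are outerplanar and have treewidth at most 2. Keep the leftmost nonterminal in the state and the others on the stack. The three kinds of rule become a read, a $\mathtt{NOP}$ and a write. One extra bit, kept in the state and saved with each stored symbol, records whether the stack is empty. If it is, a rule $X\to y$ instead performs a $\mathtt{NOP}$ and moves to a state that emits EOS. Now apply Theorem 4.2. ∎

Theorem 4.2 also applies to a fixed number of **ordered stacks**, where only the first nonempty stack may be read, and to multiple stacks with a fixed number of **phases**, each of which reads from one stack. Both have bounded treewidth (Madhusudan and Parlato, 2011), and both can generate crossing dependencies.

**Proposition 4.5.** *Let $\mathcal S$ be a queue or a pair of unrestricted stacks. There are $m$-bounded automata over $\mathcal S$ with $|\Sigma|=2$, $|\Gamma|=4$, $|Q|=O(m^2)$ and strings of length $O(m^2)$ whose LMs $p$ have the following property. Under Assumption 2.3, every RNN LM $q$ with $\mathrm{KL}(p\|q)\le1$ has size $2^{\Omega(m)}$. If breaking $\mathrm{LPN}_d$ merely requires superpolynomial circuits, the size is superpolynomial in $m$.*

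*Proof.* See Appendix C.2. ∎

## 5 Discussion

**Hierarchy and inductive bias.** In the deterministic setting of Svete et al. (2024a), a shift register, which is a queue of fixed length, costs no more than a stack. With latent content, and under Assumption 2.3, it can cost exponentially more. Their observation and our dichotomy are compatible: hierarchy matters for maintaining uncertainty about a memory, and deterministic models have no such uncertainty.

**Memory versus inference.** The strings in Proposition 4.5 fit verbatim into $O(m^2)$ neurons. The obstacle is computing a prediction from them. Accordingly, the proof applies to any architecture whose predictions can be evaluated by circuits of size polynomial in the size of the model. Theorem 4.2 shows that the simplest RNN already reaches this common boundary.

**Stack-augmented networks.** DuSell and Chiang (2020) equip an RNN with a module that sums over the runs of a nondeterministic stack. At bounded depth, a plain RNN of polynomial size already comes within $\varepsilon$ of the cross-entropy of any stack automaton of Definition 3.2. Such modules may still bring large polynomial savings and make training easier.

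## 6 Conclusion

Assuming exponential LPN, we characterized the MSO-definable storage types whose bounded, latent-memory LMs are approximated by RNNs of polynomial size. They are exactly the types of bounded treewidth. The positive direction is unconditional and holds string by string.

## Limitations

Our notion of efficiency is polynomial and approximate, whereas that of Svete et al. (2024a) is linear and exact. We do not characterize the latter. The exponent in Theorem 4.2 depends on the storage type and is far too large for practical use.

The dichotomy classifies storage types, so a hard type still supports many easy LMs. The lower bounds are conditional and use an accuracy that shrinks as the automaton grows. We make no hardness claim for fixed $\varepsilon$. Our automata perform one storage operation per emitted symbol. Finally, we do not address learning.

## References

- Blum, Furst, Kearns and Lipton. 1993. Cryptographic primitives based on hard learning problems. *CRYPTO*.
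- Bodlaender, Fomin, Lokshtanov, Penninkx, Saurabh and Thilikos. 2016. (Meta) kernelization. *JACM*.
- Bojańczyk and Pilipczuk. 2016. Definability equals recognizability for graphs of bounded treewidth. *LICS*.
- Chandra, Stockmeyer and Vishkin. 1984. Constant depth reducibility. *SIAM J. Comput.*
- Chandrasekaran, Srebro and Harsha. 2008. Complexity of inference in graphical models. *UAI*.
- Courcelle. 1990. The monadic second-order logic of graphs I. *Inf. Comput.*
- Cygan et al. 2015. *Parameterized Algorithms*. Springer.
- Cyriac, Gastin and Narayan Kumar. 2012. MSO decidability of multi-pushdown systems via split-width. *CONCUR*.
- DuSell and Chiang. 2020. Learning context-free languages with nondeterministic stack RNNs. *CoNLL*.
- Gelade, Marquardt and Schwentick. 2012. The dynamic complexity of formal languages. *ACM TOCL*.
- Grohe. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM*.
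- Hewitt, Hahn, Ganguli, Liang and Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*.
- Indyk. 1995. Optimal simulation of automata by neural nets. *STACS*.
- Jerad, Svete, Hao, Cotterell and Merrill. 2026. Context-free recognition with transformers. arXiv:2601.01754.
- Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie. 1994. On the learnability of discrete distributions. *STOC*.
- Lin, Jaech, Li, Gormley and Eisner. 2021. Limitations of autoregressive models and their alternatives. *NAACL*.
- Madhusudan and Parlato. 2011. The tree width of auxiliary storage. *POPL*.
- Makowsky. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic*.
- Minsky. 1954. *Neural Nets and the Brain Model Problem*. PhD thesis, Princeton.
- Muroga. 1971. *Threshold Logic and Its Applications*. Wiley.
- Robertson and Seymour. 1986. Graph minors V: Excluding a planar graph. *JCTB*.
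- Seki, Matsumura, Fujii and Kasami. 1991. On multiple context-free grammars. *TCS*.
- Sharan, Kakade, Liang and Valiant. 2018. Prediction with a short memory. *STOC*.
- Svete and Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. *EMNLP*.
- Svete, Chan and Cotterell. 2024a. On efficiently representing regular languages as RNNs. arXiv:2402.15814.
- Svete, Nowak, Sahabdeen and Cotterell. 2024b. Lower bounds on the expressivity of recurrent neural language models. *NAACL*.
- Valiant, Skyum, Berkowitz and Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*

## A Related Work

**Neural representations of automata.** The constructions of Hewitt et al. (2020) and Svete et al. (2024a) are much smaller than ours, but they require determinism. Svete et al. (2024b) simulate nondeterministic automata with ReLU networks whose size is at least the number of configurations and whose precision grows with the string length. Jerad et al. (2026) recognize context-free languages with looped, padded transformers whose resources also grow with the length.

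**Short memory.** Sharan et al. (2018) show that a window of $(\log M)/\varepsilon$ symbols suffices to predict a hidden Markov model with $M$ states within average KL error $\varepsilon$. Our restart argument is a string-by-string form of their idea. It bounds the memory of a predictor, and the rest of our upper bound concerns its computation. They also use noisy parities, to show that *learning* an unknown model is hard. In our lower bound the model is known.

**Treewidth and logic.** Madhusudan and Parlato (2011) use the treewidth of storage to explain when emptiness is decidable. Our decompositions are related to split-width (Cyriac et al., 2012) and multiple context-free grammars (Seki et al., 1991). The use of logical types follows Courcelle (1990). Definable decompositions appear in much greater generality in Bojańczyk and Pilipczuk (2016), and Lemma B.3 is a form of protrusion replacement (Bodlaender et al., 2016). Charts of derivations with a gap come from parallel and dynamic evaluation (Valiant et al., 1983; Gelade et al., 2012).

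**Hardness of inference.** Grohe (2007) and Chandrasekaran et al. (2008) use grid minors to prove conditional worst-case hardness on structures of large treewidth. Those reductions choose the constraints or potentials adversarially. Theorem 4.3 needs hardness on typical outputs of a left-to-right generative process. Kearns et al. (1994) and Lin et al. (2021) show that distributions that are easy to sample can be hard to evaluate, without classifying the memory structures that cause this.

## B Decomposing Histories

Fix a storage type of treewidth $\tau<\infty$ and put $\beta=9\tau+12$.

A **piece** consists of

- a finite nonempty set $X\subseteq\mathbb Z$ labelled with operations;
- pairwise disjoint arcs from writes to later reads;
- a set of **ports**, which are reads or writes that lie on no arc.

Every read must lie on an arc or be a port. A nonempty history is a piece without ports. A nonempty subset of a piece induces a piece, in which the ends of severed arcs become additional ports. Conversely, two pieces on disjoint sets can be **glued** by adding arcs between their ports.

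The **intervals** of $X$ are its maximal sets of consecutive integers. The **boundary** $\partial X$ is twice the number of intervals plus the number of ports. We call $X$ **narrow** if $\partial X\le\beta$.

Inside a history of length $\ell$, the boundary counts the edges leaving $X$ in the multigraph formed by the arcs and the pairs $\{t,t+1\}$ for $0\le t\le\ell$. This multigraph has degrees at most 3. It follows that $\partial(X\setminus X')\le\partial X+\partial X'$ for $X'\subsetneq X$.

**Lemma B.1.** *In a legal history, every narrow set $X$ with $|X|\ge2$ is the disjoint union of two nonempty narrow sets.*

*Proof.* If $\partial X\le\beta-3$, split off any one element. Otherwise $\partial X\ge9\tau+10$. Weight each vertex of $X$ by the number of its edges that leave $X$, so that the total weight is $\partial X$.

A vertex-weighted graph of treewidth at most $\tau$ has a partition $Y_0,Y_1,Y_2$ such that $|Y_0|\le\tau+1$, no edge joins $Y_1$ to $Y_2$, and each of $Y_1,Y_2$ carries at most two thirds of the weight (Cygan et al., 2015, Chapter 7). Apply this to the graph induced on $X$.

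Both $Y_0\cup Y_1$ and $Y_2$ have boundary at most $\frac23\beta+3(\tau+1)\le\beta$. The first set carries at least a third of the weight. The second has weight at least $\frac13\partial X-3(\tau+1)>0$. Hence both are nonempty. ∎

Consider all partitions $(X_1,X_2)$ of a piece into two nonempty narrow sets. The **canonical split** is the one in which $X_1$ has the lexicographically largest indicator vector. Splitting canonically until only singletons remain gives the **canonical tree**. A whole history has boundary 2, so by Lemma B.1 every nonempty legal history has a canonical tree.

**Types.** We view a piece as a logical structure with its order, labels and arcs. We add constants for the first and last element of each interval and for each port, listed in increasing order. In a narrow piece, the statement "$X_1$ is the first part of the canonical split" is MSO-expressible with quantifier rank depending only on $\beta$. Indeed, it only counts intervals and ports up to $\beta$ and compares sets lexicographically.

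Fix a rank $\rho$ that suffices for this statement, for $\varphi$, and for "every write is a port or lies on an arc". The **type** of a piece is its signature together with the set of MSO sentences of rank at most $\rho$ that it satisfies. Pieces of boundary at most $2\beta$ have finitely many types.

The **pattern** of a gluing records the order in which the intervals of the two pieces occur, which of them are adjacent, and which ports are joined.

**Lemma B.2.** *The types of two pieces and the pattern of a gluing determine the type of the glued piece. If the glued piece is narrow, they also determine whether the two pieces form its canonical split.*

*Proof.* We use the composition theorem for MSO (see Makowsky, 2004). It states that the rank-$\rho$ theories of two structures determine the rank-$\rho$ theory of their disjoint union, with a predicate marking the first part. They then also determine the rank-$\rho$ theory of any structure obtained from this union by quantifier-free definitions. For a fixed pattern, the order and the arcs of the glued piece have quantifier-free definitions in terms of the constants, and its constants are among the old ones. ∎

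**Lemma B.3.** *There is a constant $c$ with the following property. For every legal history $H$ with $j\le m$ pending writes, there is a legal history $H'$ of length $cm$ with $j$ pending writes such that $H$ and $H'$ have the same legal continuations, once their pending writes are identified in order.*

*Proof.* If $H$ is empty, use only $\mathtt{NOP}$s. Otherwise, we first partition the positions that are not pending writes into at most $2m$ sets of boundary at most $2\beta$.

If $j=0$, one set suffices. If $j\ge1$, call a node of the canonical tree *key* if it is a pending write or if both of its children contain pending writes. There are $2j-1$ key nodes. For each key node $X'$, let $X$ be the highest node that contains exactly the same pending writes. The nonempty sets $X\setminus X'$ form the required partition.

Fix one representative piece for each type of boundary at most $2\beta$, and let $c_0$ bound their sizes. Replace the sets of the partition, one at a time, by the representatives of their types. To do so, substitute interval for interval and reattach the outside arcs to the corresponding ports. The type records the operation at each port and the interval that contains it, so the result is a history. By the choice of $\rho$, no pending write is created.

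Now consider one replacement and any extension of the current history, legal or not. The replaced set has no pending write, so it induces the same piece in the extension. Apply Lemma B.2 to this piece and its complement, if the latter is nonempty. The extension has the same type before and after the replacement, so its legality is unchanged.

The final history has length at most $(2c_0+1)m$. Put $c=2c_0+1$ and pad with $\mathtt{NOP}$s. ∎

## C Proofs

### C.1 Storage of Bounded Treewidth

We prove Theorem 4.2 in four steps. Throughout, "polynomial" means $N^{O(1)}$, with constants depending only on the storage type. Put $\delta=\varepsilon/16$.

#### Step 1: Rounding and restarting

Let $R=\lceil\max(|\Omega|,|\overline\Sigma||\Gamma||Q|)/\delta\rceil$. In each distribution of the automaton, multiply all probabilities by $1-\delta$ and round them up to multiples of $1/R$. Their sum is at most 1, and we give the remainder to an arbitrary outcome. We work with this rounded automaton from now on. It satisfies
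$$\tilde p_m(\boldsymbol y)\ge(1-\delta)^{2(|\boldsymbol y|+1)}p_m(\boldsymbol y).\tag{2}$$

For $z\in\Sigma^*\cup\Sigma^*\mathrm{EOS}$, let $F_0(z)$ be the probability that the automaton completes $|z|$ steps and emits $z$. Let $F_1(z)$ be the same probability after a **random start**, defined as follows. Draw $cm$ operations, $cm$ storage symbols and one state, all uniformly and independently. Fail if the operations have no legal history. Otherwise continue from that history and state, with the drawn symbols stored at the writes.

Neither $F_0$ nor $F_1$ restricts the number of pending writes. The random start has $Z=(|\Omega||\Gamma|)^{cm}|Q|$ equally likely outcomes.

Let $n=1+\lceil2\log Z/\varepsilon\rceil$, which is polynomial. Cut $\boldsymbol y\,\mathrm{EOS}$ into blocks $z_0,\dots,z_J$ of length $n$, where the last block is nonempty but may be shorter. Then $J=\lfloor|\boldsymbol y|/n\rfloor$.

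Condition on any run through the first $i\ge1$ blocks that ends with at most $m$ pending writes. By Lemma B.3, some outcome of the random start has the same future behavior as this run. The conditional probability of emitting $z_i$ next is therefore at most $ZF_1(z_i)$. Hence
$$\tilde p_m(\boldsymbol y)\le Z^J\,F_0(z_0)\prod_{i=1}^JF_1(z_i).$$

Define a predictor $r$ as follows. Let $z$ be the part of the current block read so far, so $|z|<n$. Let $f=0$ in the first block and $f=1$ afterwards. The predictor gives the next symbol $\bar y$ the probability
$$\frac{F_f(z\bar y)}{\sum_{\bar y'}F_f(z\bar y')},$$
with an arbitrary choice if the denominator vanishes.

The denominator is at most $F_f(z)$, and $F_f$ is at most 1 on the empty word. If $\tilde p_m(\boldsymbol y)>0$, the product of the predictions over block $z_i$ therefore telescopes to at least $F_f(z_i)$. So for every $\boldsymbol y$,
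$$r(\boldsymbol y)\ge Z^{-J}\tilde p_m(\boldsymbol y)\ge2^{-\varepsilon|\boldsymbol y|/2}\,\tilde p_m(\boldsymbol y).\tag{3}$$

#### Step 2: A grammar that counts each run once

A **scoped grammar** on $[\ell]$ has finitely many nonterminals $g$, each with a nonempty scope $\mathrm{sc}(g)\subseteq[\ell]$. It has two kinds of nonnegative integer weights.

- A rule weight $w(g,g_1,g_2)$ may be nonzero only if $\mathrm{sc}(g)=\mathrm{sc}(g_1)\sqcup\mathrm{sc}(g_2)$.
- A nonterminal with scope $\{t\}$ is a **leaf**. It has weight $w(g,\bar y)$ when position $t$ holds $\bar y$.

Some nonterminals with scope $[\ell]$ are **roots**. The weight of a derivation is the product of its rule and leaf weights. The **value** of the grammar on a word is the total weight of the derivations from the roots.

**Lemma C.1.** *For $f\in\{0,1\}$ and $1\le j\le n$, there is a scoped grammar on $\ell=fcm+j$ positions, with polynomially many nonterminals and polynomially bounded weights, that has the following property. Its leaf weights at the first $fcm$ positions do not depend on the symbol, and its value is $Z^fR^{2j}F_f(z)$ when the last $j$ positions hold $z$.*

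*Proof.* **Nonterminals.** A nonterminal specifies

- a scope $X\subseteq[\ell]$ and a set of ports $P\subseteq X$, with boundary at most $\beta$;
- a type with the corresponding signature;
- an entry state and an exit state for each interval of $X$;
- a symbol of $\Gamma$ for each port.

There are $(2\ell|Q||\Gamma|)^{O(\beta)}$ such choices, times a constant for the type.

**Rules.** Suppose that the scopes of $g_1$ and $g_2$ partition the scope of $g$. Consider sets of disjoint arcs, each joining a write port of one part to a later read port of the other. Let $w(g,g_1,g_2)$ count those sets that satisfy the following conditions.

1. Joined ports carry the same symbol. The unjoined ports, with their symbols, are the ports of $g$.
2. Where one interval immediately follows another, its entry state is the other's exit state. The remaining entry and exit states are those of $g$.
3. The glued piece has the type specified by $g$, and the two parts, in this order, form its canonical split.

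The third condition is well defined by Lemma B.2.

**Leaves.** Let $g$ have scope $\{t\}$, operation $\omega$, entry state $s$ and exit state $s'$. Let $\gamma$ be the port symbol if $\omega$ is a read, and $\bot$ otherwise. Let $\Gamma_g$ consist of the port symbol alone if $t$ is a write port, and let $\Gamma_g=\Gamma$ otherwise. Set
$$w(g,\bar y)=\begin{cases}|\Gamma_g|\cdot\mathbb 1\{s=s'\}&\text{if }t\le fcm,\\[2pt] R^2\,\pi(\omega\mid s)\sum_{\gamma'\in\Gamma_g}\kappa(\bar y,\gamma',s'\mid s,\omega,\gamma)&\text{otherwise.}\end{cases}$$

**Roots.** The roots have scope $[\ell]$, no ports, and a type containing $\varphi$. If $f=0$, their entry state must also be the initial state.

**Correctness.** Regard the choice of arcs at each rule as part of a derivation. We claim that the derivations from $g$ correspond bijectively to the following objects. Each is a piece that has a canonical tree and has the scope, ports and type of $g$. It is decorated with a symbol on each arc and with an entry and an exit state at each position. These states agree between consecutive positions and agree with those of $g$.

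The claim follows by induction on the size of the scope. Gluing two such objects by a rule gives such an object. Conversely, an object determines its canonical split. It therefore determines the two child nonterminals, the arcs between them and the two smaller objects.

Every nonempty legal history has a canonical tree. The derivations from the roots thus list every legal history of length $\ell$ exactly once with each admissible sequence of states and each assignment of symbols to its arcs. The leaf weights sum over the drawn symbols that are never read. By properties 1 and 2 of Definition 3.1, this accounts for each run that has not failed exactly once. Each outcome of the random start has weight 1, and each real step has $R^2$ times its probability. The value is therefore $Z^fR^{2j}F_f(z)$. ∎

#### Step 3: A cubic recurrence

Fix a scoped grammar. For $\mathrm{sc}(h)\subseteq\mathrm{sc}(g)$, let $O(g,h)$ be the total weight of the derivations from $g$ that are complete except for one unexpanded occurrence of $h$, which contributes no weight. This quantity depends only on the symbols in $\mathrm{sc}(g)\setminus\mathrm{sc}(h)$. If that set is empty, then $O(g,h)=\mathbb 1\{g=h\}$.

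The **chart** after $t$ positions holds all $O(g,h)$ with $\mathrm{sc}(g)\setminus\mathrm{sc}(h)\subseteq[t]$. An entry is new at time $t$ if $t$ is the largest element of this difference.

In a derivation counted by a new entry, let $g'$ be the leaf at position $t$. The paths to $h$ and to $g'$ separate at a unique node $a$. Let $a_1$ be its child toward $h$, and $a_2$ its child toward $g'$. If position $t$ holds $y$, then
$$O(g,h)=\sum_{a,a_1,a_2,g'}O(g,a)\,\big[w(a,a_1,a_2)+w(a,a_2,a_1)\big]\,O(a_1,h)\,O(a_2,g')\,w(g',y).\tag{4}$$
The sum ranges over $\mathrm{sc}(a)=\mathrm{sc}(a_1)\sqcup\mathrm{sc}(a_2)\subseteq\mathrm{sc}(g)$, $\mathrm{sc}(h)\subseteq\mathrm{sc}(a_1)$ and $\mathrm{sc}(g')=\{t\}\subseteq\mathrm{sc}(a_2)$. All three chart entries on the right concern only positions before $t$.

If the last position holds $\bar y$, the value of the grammar is
$$\sum_{g\text{ root}}\ \sum_{\mathrm{sc}(g')=\{\ell\}}O(g,g')\,w(g',\bar y).\tag{5}$$
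This is linear in the chart after $\ell-1$ positions.

Now define a deterministic machine. Its state consists of the **phase** $(f,|z|)$ in one-hot form, and the charts of all grammars from Lemma C.1 in binary. A derivation has fewer than $2\ell$ nodes, so each chart entry has polynomially many bits.

At the start of a block, the machine resets the charts to their values after the first $fcm$ positions, which are constants. Within a block, it updates the charts still needed by (4). Applying (5) to the grammar with $j=|z|+1$ gives the integers
$$W_{\bar y}=Z^fR^{2(|z|+1)}F_f(z\bar y),$$
which are proportional to the predictions of $r$.

Let $K=\lceil|\overline\Sigma|/\delta\rceil$. The **output** of the machine consists of the bits $\mathbb 1\{KW_{\bar y}>e^{i\delta}\}$ for $\bar y\in\overline\Sigma$ and $i=0,1,2,\dots$. Only polynomially many of these can ever be 1, and we keep just those. Let $\lambda_{\bar y}$ be $\delta$ times the number of ones for $\bar y$. Then
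$$KW_{\bar y}\le e^{\lambda_{\bar y}}\le1+e^\delta KW_{\bar y}.$$
Whenever some $W_{\bar y}$ is nonzero, it follows that
$$\mathrm{softmax}(\lambda)_{\bar y}\ge\frac{W_{\bar y}}{(\delta+e^\delta)\sum_{\bar y'}W_{\bar y'}}\ge e^{-2\delta}\frac{W_{\bar y}}{\sum_{\bar y'}W_{\bar y'}}.\tag{6}$$

#### Step 4: One layer per token

A step of this machine takes several layers of gates, while an RNN has one layer per token. The next lemma closes the gap. Let $\#$ be an extra input symbol that leaves the state of a machine unchanged.

**Lemma C.2.** *Consider a deterministic machine whose states and outputs are bit vectors. Suppose that, for every $v\in(\Sigma\cup\{\#\})^B$, a layered threshold circuit $C_v$ of depth $B$ and width at most $S$ maps each reachable state to the state reached after $v$ and to that state's output. Then there is an RNN of size at most $(|\Sigma|+1)^BB(S+1)$ such that the machine's output after any string is a fixed linear function of the RNN's hidden state after that string.*

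*Proof.* Let $\sigma_t$ be the state of the machine at time $t$. For $t\le0$, put $y_t=\#$ and $\sigma_t=\sigma_0$. For each $v$ and each $i\in[B]$, the RNN has a flag $a_{v,i}$ and one neuron for each gate in layer $i$ of $C_v$. We maintain the following invariant at time $t$.

> If $y_{t-i+1}\cdots y_t=v_1\cdots v_i$, then $a_{v,i}=1$ and these neurons hold layer $i$ of $C_v$ on input $\sigma_{t-i}$. Otherwise the flag and these neurons are 0.

Choose $\mathbf h_0$ to satisfy the invariant. At any time $t$, exactly one flag $a_{v,B}$ is on. The sum over $v$ of the last layers therefore equals $\sigma_t$ together with its output.

The neurons of layer 1 take the state part of this sum as their input. The neurons of layer $i>1$ take layer $i-1$ of the same circuit. With $a_{v,0}=1$, the new flag $a_{v,i}$ is the conjunction of the old flag $a_{v,i-1}$ with $\mathbb 1\{y_t=v_i\}$. From the pre-activation of each gate in layer $i$, subtract
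$$M\big(2-a_{v,i-1}-\mathbb 1\{y_t=v_i\}\big),$$
where $M$ is large enough to force the gate to 0 whenever this term is nonzero. Every update is a threshold of an affine function of $\mathbf h_{t-1}$ and $[\![y_t]\!]$, and the invariant is preserved. ∎

We verify the hypothesis for the machine of Step 3. Fix a constant $B$ and a word $v$ of length $B$. For each phase, the new chart entries and the new integers $W_{\bar y}$ are polynomials of degree at most $3^B$ in the old entries. Their coefficients are nonnegative integers with polynomially many bits.

Expand the old entries in binary, multiply by the bit of the phase, and sum over the phases. Each required integer becomes a sum of polynomially many terms, each a constant times a conjunction of state bits.

The conjunctions take one layer of threshold gates, and so does the new phase. There is an absolute constant $d_0$ such that $M$ integers of $M$ bits can be added by threshold circuits of depth $d_0$ and size $M^{O(1)}$ (Chandra et al., 1984). The output comparisons take one further layer. The total depth is $d_0+2$, **independently of $B$**. We may therefore choose $B=d_0+2$, inserting identity gates to make the circuits layered.

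Lemma C.2 now gives an RNN of polynomial size in which the logits $\lambda_{\bar y}$ are linear in the hidden state. If $p_m(\boldsymbol y)>0$, then (2), (3) and (6) give
$$q(\boldsymbol y)\ge\big(e^{-2\delta}\,2^{-\varepsilon/2}(1-\delta)^2\big)^{|\boldsymbol y|+1}p_m(\boldsymbol y).$$
We have $e^{-2\delta}\ge2^{-3\delta}$, $(1-\delta)^2\ge2^{-4\delta}$ and $7\delta\le\varepsilon/2$, so (1) follows. If $p_m(\boldsymbol y)=0$, then (1) is trivial. This proves Theorem 4.2. ∎

### C.2 Storage of Unbounded Treewidth

A **$k$-mesh** in a graph consists of $k$ pairwise vertex-disjoint trees, the **rows**, and $2k$ pairwise vertex-disjoint trees, the **columns**, such that every row shares a vertex with every column.

**Lemma C.3.** *Let $H$ be a legal history of length $T$ whose graph contains a $k$-mesh and whose prefixes have at most $m$ pending writes. Let $b\ge1$ and $d=kb$. There is an $m$-bounded automaton with LM $p$ such that:*

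1. *All its strings have the same length $L=O(Tb^2)$, and $\Sigma=\{0,1\}$, $|\Gamma|=4^b$ and $|Q|\le L\,2^{O(b)}$.*
2. *For large enough $d$, any RNN LM $q$ of size $D$ with $\mathrm{KL}(p\|q)\le1$ yields a circuit of size $(DL)^{O(1)}$ that breaks $\mathrm{LPN}_d$.*

*All constants are absolute.*

*Proof.* Choose a root in each row and in each column. Choose a vertex $v_{ij}$ common to row $i$ and column $j$. These vertices are distinct.

**The automaton.** It performs the operations of $H$ in order. At vertex $v$, it draws a uniform $x_v\in\mathbb F_2^b$. It also draws a uniform **pad** in $\mathbb F_2^b$ for each of the at most two edges from $v$ to a later vertex. It passes $x_v$ and the pad along each such edge. For the edge $\{v,v+1\}$ it keeps them in its state, and for an arc it uses the stored symbol. The step that performs the operation emits a fresh uniform bit.

Before moving to $v+1$, it uses $\mathtt{NOP}$ steps to emit the following, one bit at a time.

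1. For each row edge $\{u,v\}$ with $u<v$, the difference $x_u+x_v$.
2. If $v=v_{ij}$, a fresh uniform matrix $A_{ji}\in\mathbb F_2^{b\times b}$. The automaton accumulates $A_{ji}x_v$ as it goes and does not store the matrix.
3. If $v$ lies in column $j$, a vector $c_v$. This is the sum of the pads of the column's edges at $v$, plus $A_{ji}x_v$ if $v=v_{ij}$, plus fresh noise $\nu_j\sim\mathrm{Bernoulli}(1/16)^b$ if $v$ is the column's root.

After the last vertex, it emits EOS on a $\mathtt{NOP}$ step. The state holds a step counter and a constant number of $b$-bit vectors, and the run never fails. This proves the first claim.

**Its distribution.** Let $x^{(i)}$ be the value at the root of row $i$. Put $x=(x^{(1)},\dots,x^{(k)})$, $A=(A_{ji})$ and $\nu=(\nu_j)$. The rows are trees, so the published differences are uniform and independent of each other and of $x$. For $v$ in row $i$ we have $x_v=x^{(i)}+\Delta_v$, where $\Delta_v$ is the sum of the published differences on the path from the root to $v$.

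In a column, the map from the pads to their sums at the non-root vertices is a bijection, as one sees by removing leaves. The vectors $c_v$ at non-root vertices are therefore jointly uniform, and independent of $A$, of $\nu$ and of all $x_v$. Each pad occurs twice in its column, so
$$\sum_{v\in\text{column }j}c_v=(Ax+\nu)_j+\sum_{i=1}^kA_{ji}\Delta_{v_{ij}}.\tag{7}$$

Let $\xi$ collect the differences, the non-root vectors $c_v$ and the fresh single bits. It is uniform and independent of $(A,x,\nu)$. The output string is
$$\boldsymbol y=\Phi(A,\,Ax+\nu,\,\xi),$$
where $\Phi$ copies $A$ and $\xi$ into place and solves (7) for the vectors at the column roots. The map $\Phi$ is a bijection onto $\{0,1\}^L$ and has circuits of size $L^{O(1)}$. In particular, it sends a uniform input to a uniform string.

Counting only the pair $(x,\nu)$ that actually produced $\boldsymbol y$ gives
$$p(\boldsymbol y)\ge2^{-(L-2d)}\,2^{-d}\,\Pr[\nu].$$
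The entropy of a $\mathrm{Bernoulli}(1/16)$ bit is less than $0.34$. By the law of large numbers, $\Pr[\nu]\ge2^{-0.7d}$ with probability $1-o(1)$ as $d\to\infty$. With that probability,
$$p(\boldsymbol y)\ge2^{-L+0.3d}.\tag{8}$$

**From the RNN to a circuit.** After any prefix, let
$$\theta=\frac{q(1\mid\cdot)}{q(0\mid\cdot)+q(1\mid\cdot)}\in(0,1).$$
Define a distribution $\hat q$ on $\{0,1\}^L$ by giving the next bit 1 the probability $\lceil L\theta\rceil/(L+1)$. Either bit then receives at least $L/(L+1)$ times its probability under $q$. Hence $\hat q(\boldsymbol y)\ge q(\boldsymbol y)/e$, and $\mathrm{KL}(p\|\hat q)\le1+\log e<3$.

Each test $\theta>i/L$ is a linear threshold function of the hidden state. Each neuron is a linear threshold function of the previous state and the input bit. Every threshold function of $M$ Boolean variables has a representation with integer weights of $O(M\log M)$ bits (Muroga, 1971). Thus, whatever the real parameters of the RNN are, a Boolean circuit of size $(DL)^{O(1)}$ computes the integer $(L+1)^L\hat q(\boldsymbol y)$ exactly.

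**The test.** Accept $\boldsymbol y$ if $\hat q(\boldsymbol y)\ge2^{-L+0.2d}$. At most $2^{L-0.2d}$ strings pass, so a uniform string passes with probability at most $2^{-0.2d}$.

For $\boldsymbol y\sim p$, let $\Lambda=\log\big(p(\boldsymbol y)/\hat q(\boldsymbol y)\big)$. The inequality $\log t\le t$ shows that the negative part of $\Lambda$ has expectation at most 1. Its positive part therefore has expectation at most 4, and Markov's inequality gives $\Pr[\Lambda>0.1d]\le40/d$. Together with (8), this shows that $\boldsymbol y$ passes with probability $1-o(1)$.

Composing the test with $\Phi$ distinguishes the two distributions of Section 2.2 with advantage $1-o(1)$. By averaging, some fixed value of $\xi$ retains this advantage. ∎

*Proof of Theorem 4.3.* Fix $k$. The excluded grid theorem (Robertson and Seymour, 1986) states that every graph of sufficiently large treewidth has the $2k\times2k$ grid as a minor. Choose a legal history whose graph has such a minor. For each of the first $k$ grid rows and each of the $2k$ grid columns, take a spanning tree of the union of its branch sets. These trees form a $k$-mesh.

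Apply Lemma C.3 with $m=T$, and put $\varepsilon=1/(L+1)$. An $\varepsilon$-approximation then has KL divergence at most 1. Let $b\to\infty$ with the history fixed. For large $b$ we have $N\le2^{c_1b}$, and Assumption 2.3 gives $(DL)^{c_2}\ge2^{\alpha kb}$, where $c_1$ and $c_2$ are absolute constants. Since $L=O(Tb^2)$, for large $b$,
$$D\ge2^{\alpha kb/(2c_2)}\ge N^{\alpha k/(2c_1c_2)}.$$
Choosing $k>2c_1c_2C/\alpha$ completes the proof. ∎

*Proof of Proposition 4.5.* Write $m$ symbols, and then perform $2m$ rounds. Each round consists of $m$ repetitions of a read followed by a write. For a queue, a round rotates the contents once. For two stacks, it moves the contents from one stack to the other.

This history has length $O(m^2)$, and its prefixes have at most $m$ pending writes. The paths that follow the $m$ items through their successive writes and reads are disjoint. So are the $2m$ paths formed by the consecutive steps of each round. Every item is handled in every round, so these paths form an $m$-mesh.

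Apply Lemma C.3 with $k=m$ and $b=1$. An RNN LM of size $D$ with $\mathrm{KL}(p\|q)\le1$ yields a circuit of size $(Dm)^{O(1)}$ that breaks $\mathrm{LPN}_m$. Both bounds follow. ∎
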